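# THE OSCILLATION OF EMPIRICAL PROCESSES WHEN THE DENSITY MAY VANISH: A SMOOTHNESS THRESHOLD

Claude

*Autonomous unpublished manuscript*

The law of the logarithm for the increments of a $d$-variate empirical process over rectangles of small probability is classical for densities bounded away from zero and infinity. We ask how many derivatives can replace the lower bound. For integers $d\ge2$ and $r\ge0$, the law holds for every $C^r$ density on the unit cube if and only if $r\ge 2d-\sqrt{8d+1}$. We also find the largest possible limit for $L^p$, bounded and Hölder continuous densities. As a by-product, the worst-case expected number of maximal empty boxes among $n$ points drawn from a bounded density is $n^{d/2+o(1)}$.

*AMS subject classifications.* Primary 60F15, 60G17; secondary 60D05, 62G30.

*Key words and phrases.* Multivariate empirical process, oscillation modulus, vanishing density, bracketing number, scan statistic, maximal empty box.

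## 0. Introduction.

This paper determines how much smoothness is needed to remove a positivity assumption from the local theory of multivariate empirical processes.

Let $\xi_1,\xi_2,\dots$ be independent, with distribution $\mu$ and density $f$ on $[0,1]^d$, $d\ge2$, defined on a complete probability space. For a rectangle $I=\prod_j(x_j,y_j]$ write $\alpha_n(I)=n^{1/2}(\mu_n(I)-\mu(I))$, where $\mu_n$ is the empirical measure. Following Stute (1982, 1984), call $a_n\downarrow0$ a *bandsequence* if

$$\text{(i) } na_n\uparrow\infty,\qquad \text{(ii) } \ln a_n^{-1}=o(na_n),\qquad \text{(iii) } \ln a_n^{-1}/\ln\ln n\to\infty .$$

For a continuous density $f\ge m>0$ with uniform marginals, Stute (1984, Theorem 2.2) considered the rectangles whose sides are all of order $a_n^{1/d}$. He proved that the largest value of $|\alpha_n(I)|/\sqrt{\mu(I)}$ is almost surely asymptotic to $(2\ln a_n^{-1})^{1/2}$. He also pointed out that the lower bound on $f$ is restrictive.

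His basic maximal inequality needs no such bound, and depends on a rectangle through its probability. This suggests measuring rectangles by probability throughout. We put

$$\Delta_n=\frac{\sup\{|\alpha_n(I)|:\mu(I)\le a_n\}}{\sqrt{2a_n\ln a_n^{-1}}},$$

and ask when

$$\lim_{n\to\infty}\Delta_n=1\quad\text{with probability one.}\tag{0.1}$$

The answer depends on the dimension. In the plane (0.1) holds for every bounded density. In three dimensions it holds for every Lipschitz density, while for a continuous one the limit may be $\sqrt{3/2}$. In general it holds for all $C^r$ densities exactly when $r\ge2d-\sqrt{8d+1}$:

| $d$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|
| least $r$ | 0 | 1 | 3 | 4 | 5 | 7 | 8 | 10 | 11 |

For the uniform distribution (0.1) is due to Einmahl and Ruymgaart (1987). See also Alexander (1987), who obtained rates for general Vapnik–Červonenkis classes. Giné and Guillou (2002) and Mason (2004) dispensed with positivity for windows of a given Euclidean size. Their limits are governed by the maximum of $f$, so that the zeros of $f$ play no role.

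Here the zeros matter, because a rectangle of small probability can be geometrically large. The problem is to count the essentially different rectangles of probability $a$. Walther (2010) showed that there are $O(a^{-1}\ln a^{-1})$ of them in the plane when the coordinates are independent or weakly dependent. Our main tool is such a count with no assumption on dependence.

The count uses the random ordering argument associated with Caro and Wei (see Alon and Spencer, 2008). Tamo and Barg (2014) applied that argument to codes in which each symbol can be recovered from a few others. We apply it to the binary digits of the faces of a rectangle. Our examples extend the known point sets with of order $n^d$ maximal empty boxes. For these see Naamad, Lee and Hsu (1984), Kaplan et al. (2008), Backer and Keil (2010), and Dumitrescu and Jiang (2013a).

Section 1 contains the finite sample bounds, Section 2 the limit theorems and Section 3 some applications. The longer proofs are collected in Section 4.

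## 1. Finite sample bounds.

It is convenient to put integrability and smoothness on one scale. For $\beta>-1$ and $M\ge2$, let $\mathscr F_\beta(M)$ consist of the measurable $f\ge0$ on $[0,1]^d$ with the following property.

- If $\beta<0$, then $\|f\|_p\le M$, where $p=-1/\beta$.
- If $\beta=0$, then $f\le M$.
- If $\beta>0$, then $f\le M$, and the restriction $g$ of $f$ to any line parallel to an axis satisfies $|g^{(i)}(s)-g^{(i)}(t)|\le M|s-t|^{\beta-i}$, where $i=\lceil\beta\rceil-1$.

Let $\mathscr F_\beta=\bigcup_M\mathscr F_\beta(M)$. For an integer $r\ge0$, every $C^r$ density belongs to $\mathscr F_r$. Put

$$\theta(\beta)=\max_{k=2,3,\dots}\frac{k-1}{k(k+\beta)},\qquad \kappa=\kappa(d,\beta)=\max\{1,\,2d\,\theta(\beta)\}.\tag{1.1}$$

Comparison of consecutive terms shows that $k$ attains the maximum if and only if

$$(k-1)(k-2)\le\beta+1\le k(k-1).\tag{1.2}$$

In particular, $\kappa=\max\{1,d/(2+\beta)\}$ for $-1<\beta\le1$.

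Let $N(a,\varepsilon)$ be the smallest size of a family $\mathscr N$ of rectangles such that, for each rectangle $I$ with $\mu(I)\le a$, there are $I^-,I^+\in\mathscr N$ with

$$I^-\subset I\subset I^+,\qquad \mu(I^+\setminus I^-)\le\varepsilon a .$$

The empty set counts as a rectangle. In the next theorem $f$ need not integrate to one.

**THEOREM 1.1.** *There is a constant $C=C(d,\beta)$ such that, for $f\in\mathscr F_\beta(M)$, $0<a\le1$ and $0<\varepsilon\le\frac12$,*

$$N(a,\varepsilon)\le a^{-\kappa}\,[M\varepsilon^{-1}\ln(e/a)]^{C}.$$

The exponent has a geometric meaning. Suppose that a large rectangle lies in a hole of the support, except that a ridge where $k$ faces meet penetrates the support to depth $\delta$. If $f$ grows like the $\beta$th power of the depth, the ridge captures mass of order $\delta^{k+\beta}$. It can do so in about $\delta^{-(k-1)}$ disjoint positions. The $2d$ faces provide $2d/k$ ridges which move independently. Theorem 1.1 says that no other arrangement gives a larger exponent, apart from the exponent 1 which comes from disjoint rectangles.

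Now put

$$W_n(a)=\sup_I\frac{|\alpha_n(I)|}{\sqrt{\max(\mu(I),a)}} .$$

The following bound corresponds to Theorem 1.6 of Stute (1984).

**THEOREM 1.2.** *Let $f\in\mathscr F_\beta$ be a density, $\nu>\kappa$ and $0<\delta<1$. There are $C<\infty$ and $x_\delta>0$ such that, for all $n$, $0<a\le1$ and $0<s\le x_\delta\sqrt{na}$,*

$$\mathbb P\Big(\max_{m\le n}\sqrt{m/n}\;W_m(a)>s\Big)\le C\,a^{-\nu}\exp[-(1-\delta)s^2/2].\tag{1.3}$$

## 2. Almost sure results.

Throughout, $(a_n)$ is a bandsequence.

**THEOREM 2.1.** *For every density $f\in\mathscr F_\beta$, with probability one,*

$$1\le\liminf\Delta_n\le\limsup\Delta_n\le\sqrt\kappa .$$

For the converse, define

$$\kappa_*=\max\Big\{1,\ \max\sum_l\frac{k_l-1}{k_l+\beta}\Big\},\tag{2.1}$$

where the inner maximum is over finite sequences of integers with $2\le k_l\le d$ and $\sum k_l\le2d$.

**THEOREM 2.2.** *For each $\beta>-1$ there is a density $f\in\mathscr F_\beta$ with uniform marginals, of class $C^\beta$ if $\beta\ge0$, such that for every bandsequence*

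$$\liminf\Delta_n\ge\sqrt{\kappa_*}\quad\text{with probability one.}$$

*For this density $N(a,\frac12)\ge a^{-\kappa_*+o(1)}$ as $a\to0$.*

The two exponents compare as follows.

**LEMMA 2.3.** (a) *If $k$ satisfies* (1.2), *then $\kappa-(k+\beta)^{-1}\le\kappa_*\le\kappa$. If moreover $k$ divides $2d$, then $\kappa_*=\kappa$.*

(b) *Let $\beta=r\ge0$ be an integer. If $r\ge2d-\sqrt{8d+1}$, then $\kappa=1$. Otherwise $\kappa_*>1$.*

PROOF. (a) The $l$th term in (2.1) is at most $k_l\theta(\beta)$, so $\kappa_*\le\kappa$. Suppose that $\kappa>1$. Then $k+\beta<2d$. This forces $k\le d$, since $k\ge d+1$ and (1.2) would give $k+\beta\ge d^2\ge 2d$.

Write $2d=mk+\rho$ with $0\le\rho<k$. Use $m$ parts equal to $k$ and, if $\rho\ge2$, one part equal to $\rho$. For $\rho=0$ the sum in (2.1) is $\kappa$. Otherwise it falls short by at most $\rho/(k+\beta)-(\rho-1)/(k+\beta)$.

(b) Put $q=2d-r$. By (1.1), $\kappa=1$ if and only if $k(q-k)\le2d$ for all $k\ge2$. This holds if $q\le\sqrt{8d+1}$, because the integer $k(q-k)$ is then at most $2d+\frac14$.

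If $q>\sqrt{8d+1}$, let $m=\lfloor q/2\rfloor$ and $k=\lceil q/2\rceil\le d$. Then $2m\le2d<mk$. Hence $2d$ is a sum of $m$ integers $k_l\in[2,k]$, not all equal to $k$, and

$$\sum_l\frac{k_l-1}{k_l+r}>\frac{2d-m}{k+r}=1.\qquad\square$$

Combining these statements gives our main results.

**THEOREM 2.4.** *Let $r\ge0$ be an integer. If $r\ge2d-\sqrt{8d+1}$, then* (0.1) *holds for every $C^r$ density on $[0,1]^d$. If $r<2d-\sqrt{8d+1}$, there is a $C^r$ density with uniform marginals such that, for every bandsequence, $\liminf\Delta_n>1$ with probability one.*

**THEOREM 2.5.** *The largest almost sure value of $\limsup\Delta_n^2$ is*

- *$dp/(2p-1)$ among densities in $L^p$, $1<p<\infty$;*
- *$d/2$ among bounded densities, and also among continuous ones;*
- *$\max\{1,d/(2+\beta)\}$ among densities which are Hölder continuous of order $\beta\in(0,1]$;*
- *$\kappa(d,\beta)$ among $C^\beta$ densities, whenever some $k$ satisfying* (1.2) *divides $2d$.*

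*In each case the value is attained as a limit, by a density with uniform marginals.*

In the remaining cases, all with $\beta>1$, we only locate the largest value in $[\kappa_*,\kappa]$. By Lemma 2.3(b) this gap does not affect the integer threshold. It does leave a small interval for the critical real $\beta$, namely $[\sqrt5,7/3]$ when $d=4$.

The upper bounds are proved for $W_n(a_n)$, and the lower bounds for rectangles of probability exactly $a_n$. All results of this section therefore remain true when $\Delta_n$ is replaced by the standardized statistic

$$\sup_{c_1a_n\le\mu(I)\le c_2a_n}\frac{|\alpha_n(I)|}{\sqrt{2\mu(I)\ln a_n^{-1}}},\qquad 0<c_1<\infty,\quad c_1\le c_2\le\infty .\tag{2.2}$$

## 3. Applications.

For distributions with unbounded support, Theorem 2.3 of Stute (1984) is confined to a rectangle on which $f$ is bounded below. Since the bound in Theorem 1.1 is polynomial in $M$, we can treat the whole space.

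**THEOREM 3.1.** *Let $\beta\ge0$. Let $f$ be a density on $\mathbb R^d$ with all moments finite, which satisfies the conditions defining $\mathscr F_\beta$ on all of $\mathbb R^d$. Then Theorems* 1.2 *and* 2.1 *hold with $I$ ranging over all rectangles of $\mathbb R^d$, bounded or not.*

For instance, (0.1) holds on the whole space for every finite mixture of nondegenerate normal distributions, whatever the correlations.

The quantity (2.2) is a normalized scan statistic for the hypothesis that $f$ is the true density. Theorem 2.4 says exactly which $C^r$ classes allow it to be calibrated, to first order, as in the uniform case. In the plane, Theorem 1.1 extends Walther's count to all bounded densities on the square, at the price of further logarithmic factors.

Our last application is geometric. Let $E_n$ be the number of open rectangles in the unit cube which contain none of $\xi_1,\dots,\xi_n$ and are maximal with this property. For arbitrary point sets the largest possible order is $n^d$ (Kaplan et al., 2008; Backer and Keil, 2010). For uniform points, $\mathbb EE_n$ has order $n\ln^{d-1}n$ (Dumitrescu and Jiang, 2013b).

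**THEOREM 3.2.** *For every density $f\in\mathscr F_\beta$ we have $\mathbb EE_n=O(n^\kappa\ln^Cn)$, with $C=C(d,\beta)$. For the density of Theorem* 2.2, *$\mathbb EE_n\ge n^{\kappa_*-o(1)}$.*

Thus boundedness of the density halves the worst-case exponent. Also, $\mathbb EE_n=n^{1+o(1)}$ for all $C^r$ densities if and only if $r\ge2d-\sqrt{8d+1}$.

## 4. Proofs.

Write $\lambda$ for Lebesgue measure and $\Lambda=M\varepsilon^{-1}\ln(e/a)\ge4$. Until the end of the proof of Theorem 1.1, the constant $C$ depends only on $d$ and $\beta$ and may change from line to line. The $2d$ faces of a rectangle are labelled $u=(j,\pm)$, $1\le j\le d$.

**LEMMA 4.1.** *Under the assumptions of Theorem* 1.1 *there is a family of at most $\Lambda^Ca^{-\kappa}$ rectangles with the following property. Each rectangle $I$ with $2\varepsilon a\le\mu(I)\le2a$ contains a member $J$ with $\mu(I\setminus J)\le\varepsilon a$. If a face of $I$ lies on the boundary of the cube, so does the corresponding face of $J$.*

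PROOF. We round $I$ until the last binary digit of each face carries appreciable mass, and then count the rounded rectangles.

*Step 1: rounding.* With $\tau=\min(1,1+\beta)$, Hölder's inequality gives $\mu(A)\le M\lambda(A)^\tau$. Let $L$ be the least positive integer with $2dM2^{-L\tau}\le\varepsilon a/2$. Then $L\le\Lambda^C$, and all sides of $I=\prod(x_j,y_j]$ are longer than $2^{-L}$.

Choose $h_j\in\{1,\frac12,\dots,2^{-L}\}$ with $h_j\le y_j-x_j<2h_j$, and choose a multiple $o_j$ of $h_j$ in $[x_j,y_j]$. Call $\mathbf o=(o_j)$ the *anchor*, and put $V=\prod h_j$. Given the $h_j$, there are at most $2^d/V$ anchors. The faces are described by the numbers

$$t_{(j,+)}=(y_j-o_j)/h_j,\qquad t_{(j,-)}=(o_j-x_j)/h_j,$$

which lie in $[0,2)$. Write $[t]_z=2^{-z}\lfloor2^zt\rfloor$. Replace each $t_u$ by $[t_u]_L$. This loses mass at most $\varepsilon a/2$.

Call $u$ *active* if $t_u$ is not an integer. Deleting the last binary digit 1 of an active $t_u$ removes a slab from the current rectangle, which we call the *rim* at $u$. As long as some rim has mass less than $\varepsilon a/(4dL)$, delete the corresponding digit. There are at most $2dL$ deletions.

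The final rectangle $J$ satisfies $\mu(I\setminus J)\le\varepsilon a$, and each of its rims has mass at least $\varepsilon a/(4dL)$. A face on the boundary of the cube has integer $t_u$ and has not moved. From now on $\mathbf t=(t_u)$ and the word "active" refer to $J$. Note that

$$\mu(J)\ge\varepsilon a,\qquad\lambda(J)\le2^dV.\tag{4.1}$$

*Step 2: heavy cells.* Let $v=(j,\pm)$. To a digit 1 of $t_v$ in place $z\ge0$, assign the interval between the distances $h_j([t_v]_z-2^{-z})$ and $h_j[t_v]_z$ from $o_j$, in the direction of $v$. The intervals of the two faces $(j,\pm)$ partition the $j$th side of $J$ into at most $2L+2$ pieces. Call products of such pieces *cells*. Put

$$R=8dL(2L+2)^{d-1}/\varepsilon\le\Lambda^C,$$

and call a set *heavy* if its mass is at least $2a/R$. The rim at an active face $u$ is a union of at most $(2L+2)^{d-1}$ cells. It therefore contains a heavy cell. Choose one and call it $Q_u$.

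For each $j$, the $j$th side of $Q_u$ comes from a digit of one of the two faces $v=(j,\pm)$. Say that $u$ *uses* this $v$, and let $z_{uv}$ be the place of that digit. Set all other $z_{uv}$ equal to zero, including those with $u$ inactive. With $s_u=\sum_vz_{uv}$ we have

$$z_{uv}\le z_{vv}\ \text{ for all }u,v,\qquad\lambda(Q_u)=V2^{-s_u}\ \text{ for active }u.\tag{4.2}$$

The first relation holds because $t_v$ has no digit 1 beyond place $z_{vv}$.

The *type* consists of the $h_j$, the integer parts of the $t_u$, the relation "uses", and the matrix $(z_{uv})$. There are at most $\Lambda^C$ types. Fix one which occurs, and let $T(\mathbf o)$ be the number of vectors $\mathbf t$ which arise with this type and anchor $\mathbf o$. It suffices to show that

$$\sum_{\mathbf o}T(\mathbf o)\le\Lambda^Ca^{-\kappa}.\tag{4.3}$$

*Step 3: recovering one face from the others.* Fix the anchor as well. We claim that, for each $u$,

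$$\text{the numbers }[t_v]_{z_{uv}},\ v\ne u,\text{ leave at most }R\text{ possibilities for }t_u.\tag{4.4}$$

If $u$ is inactive, the type gives $t_u$. If $u=(j,\pm)$ is active, these numbers determine all sides of $Q_u$ except the $j$th. Starting at $o_j$, stack rectangles with this cross-section and thickness $h_j2^{-z_{uu}}$ in the direction of $u$. The cell $Q_u$ is a member of the stack. It lies in $J$, as do all earlier members. Since $\mu(J)\le2a$, it is one of the first $R$ heavy members. Its position determines $t_u$.

*Step 4: random ordering.* Take a linear order $\prec$ on the faces and put $m_v=\max_{u\prec v}z_{uv}$, with $m_v=0$ for the first face. Prescribe the first $m_v$ digits after the binary point of every $t_v$. Then go through the faces in order. When $u$ is reached, the earlier faces are known completely, and each later face $v$ is known to $m_v\ge z_{uv}$ places. So (4.4) applies, and

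$$T(\mathbf o)\le R^{2d}\,2^{\sum_v m_v}.$$

Now choose the order uniformly at random. For $1\le z\le z_{vv}$, the set $\{u:z_{uv}\ge z\}$ contains $v$. Let $k$ be its size. We have $m_v\ge z$ exactly when $v$ is not the first element of this set. Hence, for every $\gamma\ge0$,

$$\mathbb P(m_v\ge z)=1-1/k\le\theta(\gamma)(k+\gamma).$$

By (4.2), summation over $z$ gives $\mathbb Em_v\le\theta(\gamma)(\sum_uz_{uv}+\gamma z_{vv})$. Some order does at least as well as the average, so

$$T(\mathbf o)\le R^{2d}\prod_u\big(2^{s_u+\gamma z_{uu}}\big)^{\theta(\gamma)},\qquad\gamma\ge0.\tag{4.5}$$

*Step 5: the case $\beta\ge0$.* We show that, for every $u$,

$$2^{s_u+\beta z_{uu}}\le\Lambda^CV/a.\tag{4.6}$$

By (4.1) and $f\le M$ we have $V/a\ge\Lambda^{-C}$. This settles the inactive faces. For active $u=(j,\pm)$, the inequality $2a/R\le M\lambda(Q_u)$ gives $2^{s_u}\le\Lambda^CV/a$. This settles $\beta=0$.

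Let $\beta>0$. If $g$ is the restriction of $f$ to a segment $B$ parallel to an axis, then

$$\sup_Bg\le c\Big(|B|^{-1}\int_Bg+M|B|^\beta\Big),\qquad c=c(\beta)\ge1.\tag{4.7}$$

Indeed, $g\ge0$ is within $M|B|^\beta$ of a Taylor polynomial of degree less than $\beta$. On such polynomials the supremum norm is bounded by a constant times the mean absolute value.

Put $K=2cR$. If $2^{z_{uu}}\le K$, then (4.6) follows from the bound on $2^{s_u}$. Otherwise let $h=h_j2^{-z_{uu}}$ be the thickness of $Q_u$. The $j$th side of $I$ has length at least $h_j>Kh$. It therefore contains an interval $B$ of length $Kh$ which includes the $j$th side of $Q_u$. The product of $B$ with the cross-section of $Q_u$ lies in $I$, and so has mass at most $2a$. Integrating (4.7) over the cross-section gives

$$2a/R\le\mu(Q_u)\le2ca/K+cM(Kh)^\beta\lambda(Q_u).$$

Thus $a/R\le cMK^\beta V2^{-s_u-\beta z_{uu}}$, which proves (4.6).

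Apply (4.5) with $\gamma=\beta$ and sum over the anchors:

$$\sum_{\mathbf o}T(\mathbf o)\le\Lambda^Ca^{-1}(V/a)^{2d\theta(\beta)-1}.$$

Since $\Lambda^{-C}\le V/a\le1/a$, this gives (4.3).

*Step 6: the case $\beta=-1/p$.* Let $A(\mathbf o)$ be the integral of $f^p$ over the part of the cube in $\prod(o_j-2h_j,o_j+2h_j]$. Put $Y(\mathbf o)=(R/a)^pV^{p-1}A(\mathbf o)$. These rectangles overlap at most $4^d$ times, so

$$\sum_{\mathbf o}Y(\mathbf o)\le\Lambda^CV^{p-1}a^{-p}.\tag{4.8}$$

Fix an anchor with $T(\mathbf o)>0$. Let $T_u$ be the number of different cells which occur as $Q_u$, with $T_u=1$ for inactive $u$. Then

$$T_u\,2^{(p-1)s_u}\le Y(\mathbf o).\tag{4.9}$$

For active $u$, these cells are dyadic rectangles with the same side lengths, hence disjoint. So (4.9) follows from Hölder's inequality $\int_Qf^p\ge\mu(Q)^p\lambda(Q)^{1-p}$. For inactive $u$, apply the same inequality to $J$, and use (4.1) and $R\ge2^d/\varepsilon$.

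We use Shearer's lemma (Chung et al., 1986): if $S\subset\{0,1\}^P$ and each element of $P$ lies in at least two of the sets $P_u\subset P$, then $|S|^2$ is at most the product of the sizes of the projections of $S$ onto the $P_u$. Take

$$P=\{(v,z):1\le z\le\max_{u\ne v}z_{uv}\},\qquad P_u=\{(v,z)\in P:z\le z_{uv}\},$$

and let $S$ be the set of digit patterns of our vectors $\mathbf t$ on $P$. By (4.2), each $(v,z)\in P$ lies in $P_v$ and in at least one other $P_u$. The cell $Q_u$ determines the digits on $P_u$. Hence $|S|^2\le\prod T_u$. By (4.4), $T(\mathbf o)\le R^{2d}|S|$.

Together with (4.5) for $\gamma=0$, where $\theta(0)=\frac14$, this gives

$$(T(\mathbf o)/R^{2d})^2\le\prod_uT_u,\qquad(T(\mathbf o)/R^{2d})^4\le\prod_u2^{s_u}.$$

Multiply the first inequality by the $(p-1)$th power of the second and use (4.9). We obtain $T(\mathbf o)\le R^{2d}Y(\mathbf o)^q$ with $q=d/(2p-1)$. Note that $pq=\kappa>1$.

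If $q\ge1$, then (4.3) follows from (4.8) and $\sum Y^q\le(\sum Y)^q$. If $q<1$, Hölder's inequality gives

$$\sum Y^q\le(2^d/V)^{1-q}\Big(\sum Y\Big)^q\le\Lambda^CV^{\kappa-1}a^{-\kappa},$$

and (4.3) follows since $V\le1$. □

PROOF OF THEOREM 1.1. Assume $\varepsilon\le1/(4d)$, and add the empty set and the whole cube to the family of Lemma 4.1. Let $I$ be nonempty with $\mu(I)\le a$. Either the lemma or the empty set provides $I^-\subset I$ with $\mu(I\setminus I^-)\le2\varepsilon a$.

Next move the faces of $I$ outward one after another. Stop each when it has gained mass $2\varepsilon a$ or has reached the boundary of the cube. The result $I'$ satisfies $\mu(I'\setminus I)\le4d\varepsilon a\le a$. If $I'$ is the whole cube, take $I^+=I'$. Otherwise $\mu(I')\ge2\varepsilon a$, and we let $I^+\subset I'$ be given by the lemma.

Suppose that some face of $I^+$ lay strictly on the inner side of the corresponding face of $I$. That face of $I'$ would not be on the boundary of the cube. The slab gained in moving it would then have mass $2\varepsilon a$ and lie in $I'\setminus I^+$, which is impossible. Hence $I\subset I^+$, and $\mu(I^+\setminus I^-)\le(4d+2)\varepsilon a$. Replace $\varepsilon$ by $\varepsilon/(4d+2)$. □

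PROOF OF THEOREM 1.2. We use only the following consequence of Theorem 1.1: for each $\varepsilon$,

$$N(b,\varepsilon)\le C(\varepsilon)\,b^{-\nu},\qquad0<b\le1.\tag{4.10}$$

Put $Z(A)=\max_{m\le n}\sqrt m\,|\alpha_m(A)|$ and $Z^*(b)=\sup\{Z(I):\mu(I)\le b\}$. Bernstein's inequality, in the maximal form given by Doob's inequality, reads

$$\mathbb P(Z(A)>x)\le2\exp[-x^2/(2n\mu(A)+2x/3)].\tag{4.11}$$

Fix $0<\rho\le\min(\frac1{100},\frac1{4d})$ and put $\varepsilon=\rho^4$. Let $1\le s\le\varepsilon\sqrt{nb}$, and set

$$b_i=\rho^{4i}b,\qquad x_i=\rho^is\sqrt{nb}.$$

Let $k$ be the first index with $nb_k\le x_k$. Then $k\ge2$. Let $\mathscr N_i$ be a family attaining $N(b_i,\varepsilon)$. Its members have mass at most $(1+\varepsilon)b_i$.

For $A\in\mathscr N_i$ and $x=x_i$, the quotient in (4.11) is at least

$$\frac{s^2}{2+3\varepsilon}\quad(i=0),\qquad\frac{\rho^{-2i}s^2}3\quad(0<i<k),\qquad\frac{x_k}3\ge\frac{\rho\,x_{k-1}^2}{3nb_{k-1}}=\frac{\rho^{3-2k}s^2}3\quad(i=k).$$

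For $i\ge1$ these bounds exceed $2^is^2\ge s^2+2^i-1$. By (4.10), outside an event of probability at most $Cb^{-\nu}\exp[-s^2/(2+3\varepsilon)]$, we have $Z(A)\le x_i$ for all $A\in\mathscr N_i$ and $0\le i\le k$.

A difference of nested rectangles is a disjoint union of at most $2d$ rectangles. Outside the exceptional event, therefore,

$$Z^*(b_i)\le x_i+2dZ^*(b_{i+1}),\qquad i<k.$$

At the last level, comparison with $I^-$ and $I^+$ gives $Z^*(b_k)\le x_k+nb_k\le2x_k$. Hence

$$Z^*(b)\le x_0\Big(1+2\sum_{i\ge1}(2d\rho)^i\Big)\le(1+8d\rho)s\sqrt{nb}.$$

Apply this to the distinct values $b=\min\{1,(1+\varepsilon)^ja\}$, $j\ge0$. The sum of the $b^{-\nu}$ is $O(a^{-\nu})$. Each $I$ satisfies $\mu(I)\le b\le(1+\varepsilon)\max(\mu(I),a)$ for one of these values. Taking $\rho$ small and rescaling $s$ gives (1.3) for $s\ge2$. For $s<2$ it holds after enlarging $C$. □

The lower bounds use a standard argument.

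**LEMMA 4.2.** *Let $w,\gamma>0$. For all large $n$, let $\mathscr A_n$ be a family of $a_n^{-\gamma+o(1)}$ disjoint sets, each of probability $wa_n$. Then, with probability one,*

$$\liminf_{n\to\infty}\ \max_{A\in\mathscr A_n}\alpha_n(A)\Big/\sqrt{2a_n\ln a_n^{-1}}\ \ge\sqrt{w\gamma}.$$

PROOF. Fix $0<\gamma'<\gamma$ and put $y_n=(2w\gamma'a_n\ln a_n^{-1})^{1/2}$. By Kolmogorov's exponential bounds (Stout, 1974, Section 5.2), a binomial variable with variance $\sigma_n^2$ exceeds its mean by more than $s_n\sigma_n$ with probability $\exp[-(1+o(1))s_n^2/2]$, provided that $s_n\to\infty$ and $s_n=o(\sigma_n)$. By (ii), therefore,

$$\mathbb P(\alpha_n(A)>y_n)=a_n^{\gamma'+o(1)},\qquad A\in\mathscr A_n .$$

Multinomial counts $X_i$ satisfy $\mathbb P(X_i\le c_i\text{ for all }i)\le\prod\mathbb P(X_i\le c_i)$ (Mallows, 1968). Hence

$$\mathbb P\Big(\max_{A\in\mathscr A_n}\alpha_n(A)\le y_n\Big)\le\exp\big(-a_n^{\gamma'-\gamma+o(1)}\big).$$

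This is summable by (iii). Apply the Borel–Cantelli lemma and let $\gamma'\uparrow\gamma$. □

PROOF OF THEOREM 2.1. For the lower bound, apply Lemma 4.2 to $\lfloor1/a_n\rfloor$ slabs between quantiles of the first marginal.

For the upper bound, fix $\nu>\kappa$ and $0<\delta<1$. Put

$$n_i=\lceil(1+\delta)^i\rceil,\qquad s_i^2=2(\nu+\delta)(1-\delta)^{-1}\ln a_{n_i}^{-1}.$$

By (ii), Theorem 1.2 applies to $n_i,a_{n_i},s_i$ for large $i$. It gives the bound $Ca_{n_i}^\delta$, which is summable by (iii).

For $n_{i-1}<n\le n_i$ we have $a_{n_i}\le a_n\le a_{n_i}n_i/n$. Thus $\ln a_n^{-1}\sim\ln a_{n_i}^{-1}$, and almost surely $W_n(a_n)\le(n_i/n)^{1/2}s_i$ for large $n$. Let $\delta\downarrow0$ and $\nu\downarrow\kappa$. □

PROOF OF THEOREM 2.2. If $\kappa_*=1$, take the uniform density. Otherwise let $k_1,\dots,k_m$ attain (2.1), and put

$$\gamma_l=\frac{k_l-1}{k_l+\beta},\qquad w_l=\gamma_l/\kappa_* .$$

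List the faces as $(1,+),\dots,(d,+),(1,-),\dots,(d,-)$. Cut off consecutive groups $B_1,\dots,B_m$ of sizes $k_1,\dots,k_m$. Since $k_l\le d$, no group contains two opposite faces.

*Step 1: the model.* We first work on $[-2,2]^d$ and write $x_u=\pm x_j$ for $u=(j,\pm)$. Let $\chi\ge0$ be a $C^\infty$ function with support in $(-\frac12,\frac12)$ and equal to 1 on $[-\frac14,\frac14]$. Put

$$g(s)=s^\beta/\ln^2(e+1/s)\quad(s>0),\qquad g(s)=0\quad(s\le0).$$

Then $g$ is locally in $L^p$ if $\beta=-1/p$, and locally of class $C^\beta$ if $\beta\ge0$. For integer $\beta$, the logarithm makes the $\beta$th derivative continuous at zero. Define $G=\sum_lG_l$, where

$$G_l(\mathbf x)=g\Big(\sum_{u\in B_l}(x_u-1)\Big)\prod_{u\in B_l}\chi(x_u-1)\ {\prod_j}'\chi(x_j).$$

The last product is over the coordinates not represented in $B_l$. The $G_l$ are supported in open unit cubes centered at distinct points of $\{-1,0,1\}^d$, so their supports are disjoint.

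For $\mathbf t\in[-\frac18,\frac18]^{2d}$ let

$$I(\mathbf t)=\{\mathbf x:x_u\le1+t_u\text{ for all }u\},\qquad A_l(\mathbf t)=I(\mathbf t)\cap\{G_l>0\}.$$

We ignore boundaries, which are null sets. Suppose that $\sum_{u\in B_l}t_u=\delta_l\in(0,\frac18]$. With $y_u=x_u-1$, the set $A_l(\mathbf t)$ is given by

$$y_u\le t_u\ \ (u\in B_l),\qquad\sum_{u\in B_l}y_u>0,\qquad{\prod_j}'\chi(x_j)>0.$$

It depends only on $(t_u)_{u\in B_l}$. On it we have

$$t_u-\delta_l<y_u\le t_u,\qquad u\in B_l,\tag{4.12}$$

so that $\chi(y_u)=1$. Consequently, for a constant $c_l>0$,

$$\int_{A_l(\mathbf t)}G=c_l\int_0^{\delta_l}g(s)(\delta_l-s)^{k_l-1}ds=\delta_l^{\,k_l+\beta+o(1)}\quad\text{as }\delta_l\to0.\tag{4.13}$$

This quantity is continuous and increasing in $\delta_l$.

*Step 2: uniform marginals.* Transfer $G$ and all these sets to $[0,\frac14]^d$ by $x_j\mapsto(x_j+2)/16$, keeping the notation. Extend $G$ by zero to the unit cube, and let $G^{(j)}$ be its $j$th one-dimensional marginal. Since $k_l\ge2$, forming a marginal integrates out at least one of the variables inside $g$. This replaces $g$ by its convolution with a smooth function, so $G^{(j)}\in C^\infty$.

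Choose $\psi\in C^\infty[0,1]$ with $|\psi|\le1$, $\int\psi=0$, $\psi=1$ on $[0,\frac14]$ and $\psi=0$ on $[\frac34,1]$. Choose a $C^\infty$ probability density $\phi$ supported in $[\frac34,1]$. Put

$$f(\mathbf x)=1-\prod_j\psi(x_j)+\eta\Big[G(\mathbf x)-\sum_jG^{(j)}(x_j)\prod_{i\ne j}\phi(x_i)+(d-1)\Big(\int G\Big)\prod_i\phi(x_i)\Big].$$

The bracket has zero marginals, so $f$ has uniform marginals. The negative terms in the bracket are bounded, and vanish unless $\prod\psi(x_j)=0$. Thus $f\ge0$ for small $\eta>0$. This density has the required regularity, and $f=\eta G$ on $[0,\frac14]^d$.

*Step 3: many rectangles.* For small $a$, use (4.13) to choose $\delta_l$ so that $\mu(A_l(\mathbf t))=w_la$. Then $\delta_l=a^{1/(k_l+\beta)+o(1)}$.

Let $(t_u)_{u\in B_l}$ range over the vectors with entries in $\delta_l\mathbb Z\cap[-\frac18,\frac18]$ and sum $\delta_l$. Their number has order $\delta_l^{-(k_l-1)}=a^{-\gamma_l+o(1)}$. By (4.12) the corresponding sets $A_l(\mathbf t)$ are disjoint. Put $t_u=0$ for faces in no group.

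The choices for different groups can be combined freely. This produces $a^{-\kappa_*+o(1)}$ rectangles $I(\mathbf t)$, each of probability $\sum w_la=a$. By disjointness,

$$\text{a set of probability }Ka\text{ contains at most }\textstyle\prod_l(K/w_l)\text{ of the }I(\mathbf t).\tag{4.14}$$

This gives the bound on $N(a,\frac12)$.

Finally take $a=a_n$. Almost surely no observation falls where $f=0$, so

$$\max_{\mathbf t}\alpha_n(I(\mathbf t))=\sum_l\max_{\mathbf t}\alpha_n(A_l(\mathbf t)).$$

Lemma 4.2, applied to each $l$, yields $\liminf\Delta_n\ge\sum_l\sqrt{w_l\gamma_l}=\sqrt{\kappa_*}$. □

PROOF OF THEOREM 3.1. It suffices to verify (4.10) for each $\nu>\kappa$. Fix $\varepsilon$ and $\eta>0$. By the moment assumption, there is $T\ge1$ with $T=O(b^{-\eta})$ such that the complement of $K=(-T,T]^d$ has probability at most $\varepsilon b/2$.

After rescaling $K$ to the unit cube, the restriction of $\mu$ has a density in $\mathscr F_\beta(M)$ with $M=O(T^{d+\beta})$. For small $\eta$, Theorem 1.1 therefore provides $O(b^{-\nu})$ rectangles which bracket the sets $I\cap K$ with error $\varepsilon b/2$.

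If $I$ meets $K$, move to infinity those faces of the upper bracket which lie on the boundary of $K$. If $I$ misses $K$, bracket it between the empty set and one of the $2d$ half-spaces bordering $K$. In both cases the error is at most $\varepsilon b$. □

PROOF OF THEOREM 3.2. Put $b=An^{-1}\ln n$, and let $\mathscr N$ attain $N(b,\frac12)$. For a large constant $A$, Theorem 1.1 and (4.11) show that the following hold outside an event of probability $O(n^{-2d})$:

- each member of $\mathscr N$ with mass at least $b/2$ has an observation in its interior;
- each member of $\mathscr N$ has at most $3nb$ observations in its closure.

Every rectangle of mass at least $b$ contains one of mass exactly $b$, and hence a member of mass at least $b/2$. So every rectangle free of observations has mass less than $b$, and lies in a member $I^+$. If it is maximal, each of its $2d$ face coordinates is 0, 1, or a coordinate of an observation in the closure of $I^+$. Thus $E_n\le|\mathscr N|(3nb+2)^{2d}$. Since $E_n\le(n+2)^{2d}$ always, the upper bound follows.

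For the lower bound, if $\kappa_*=1$, use the $n+1$ slabs cut out by the first coordinates of the observations. Otherwise take the $n^{\kappa_*+o(1)}$ rectangles $I(\mathbf t)$ with $a=1/n$. Each is free of observations with probability $(1-1/n)^n\ge\frac14$. Outside the exceptional event, each free one lies in a maximal rectangle of mass less than $b$. By (4.14), such a rectangle contains $O(\ln^mn)$ of the $I(\mathbf t)$. Hence $\mathbb EE_n\ge n^{\kappa_*-o(1)}$. □
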